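# Morse–Smale urn processes: degenerate noise and smooth limit probabilities

Claude

*Autonomous unpublished manuscript*

*Abstract.* Benaïm and Hirsch proved that an urn process almost surely approaches a stable periodic orbit of its mean vector field, each such orbit having positive probability, provided the urn function is $C^2$, takes values in the interior of the simplex, and has a Morse–Smale field. They conjectured that these probabilities depend continuously on the field. We show that they are $C^\infty$ along every $C^\infty$ family of such urn functions. If transversality is dropped, and the chain recurrent set still consists of finitely many hyperbolic periodic orbits, they are Hölder continuous, but the exponent can be arbitrarily small. We also remove the interior condition from the convergence theorem: an urn with a $C^1$ urn function that initially contains every color almost surely does not converge to a given linearly unstable periodic orbit. Both results use an escape estimate for stochastic approximations with bounded martingale noise and polynomial gains. It requires only a $C^1$ field and noise in one unstable direction near one point of the orbit.

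## 0. Introduction

This paper concerns random sequences $\{x_n\}_{n\ge0}$ that remain in a compact set $\Delta\subset\mathbb R^m$ and satisfy
$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}).\tag{1}$$
The standing assumptions are:

- (i) $F:\mathbb R^m\to\mathbb R^m$ is bounded and $C^1$.
- (ii) $\{\gamma_n\}$ is nonincreasing and $A_1n^{-\mu}\le\gamma_n\le A_2n^{-\mu}$, where $A_1>0$ and $0<\mu\le1$.
- (iii) $x_n$ and $U_n$ are adapted to a filtration $\{\mathcal F_n\}$, $E(U_{n+1}|\mathcal F_n)=0$, and $\|U_n\|\le K_0$.

We write $\Phi$ for the flow of $F$ and $L(\{x_n\})$ for the set of limit points of a sample path. Equilibria count as periodic orbits. For a periodic orbit $\Gamma$ we put $\mathbf p(\Gamma)=P(L(\{x_n\})=\Gamma)$.

*Example 0.1.* (Urn processes; Hill, Lane and Sudderth (1980), Benaïm and Hirsch (1995).) Let $\Delta^m$ be the simplex with vertices $e_1,\dots,e_{m+1}$. We identify its affine hull isometrically with $\mathbb R^m$, and write tangent vectors as vectors with $m+1$ coordinates of sum zero. An urn starts with $n_0$ balls in proportions $x_0\in\Delta^m$. When the proportions are $x$, the next ball added has color $j$ with probability $f_j(x)$, where $f:\Delta^m\to\Delta^m$ is the *urn function*. The proportions satisfy (1) with $\gamma_n=1/(n_0+n)$ and $F=f-\mathrm{Id}$ on $\Delta=\Delta^m$, a forward invariant set. The initial composition $(x_0,n_0)$ is fixed throughout.

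Building on Pemantle (1990), Benaïm and Hirsch (1995, Theorem 2.1) proved that $\mathbf p(\Gamma)=0$ for a hyperbolic unstable cycle when $F$ is $C^2$ and the noise excites all directions. Their Theorem 2.7 treats $C^2$ urn functions with $f(\Delta^m)\subset\operatorname{Int}\Delta^m$ and $F$ Morse–Smale. It says that the stable periodic orbits have positive probabilities, which sum to one. In their Remark 2.3 they conjectured that $\mathbf p$ is continuous under $C^1$ perturbation of $F$.

Nonconvergence was extended to normally hyperbolic sets by Benaïm (1999, Theorem 9.1), Tarrès (2000), and Raimond and Tarrès (2023, Theorem 2.3.1). The last result assumes a $C^{1+\nu}$ field with $\nu>1/2$ and excitation in all directions near the whole set. At equilibria, excitation of the unstable component is known to suffice for smooth enough fields (Brandière and Duflo, 1996; Raimond and Tarrès, 2023). Qiu, Ma, Milzarek and Zhang (2026) need no excitation at equilibria, but assume an absolutely continuous initial law. On the boundary of the simplex the noise of an urn can degenerate, and particular models have been treated separately (Pemantle, 1992; Hopkins and Posch, 2005; Benaïm, Benjamini, Chen and Lima, 2015; Laruelle and Pagès, 2019).

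We improve the theorem of Benaïm and Hirsch in two directions. First, convergence to a stable orbit needs no nondegeneracy assumption on a $C^1$ urn function, as long as all colors are present at the start. Second, for $C^\infty$ families of Morse–Smale urn functions with interior values, the limit probabilities are infinitely differentiable. We know of no earlier result on their differentiability.

The difficulty in the second result is that the probability of being near $\Gamma$ at time $n$ may converge only like $n^{-c}$, with $c$ very small, while the likelihood ratio bound on its $l$-th derivative is of order $n^{l/2}$. We overcome this by following Fourier modes along the cotangent flow. Noise destroys high frequencies at early times, and transversality prevents frequencies from growing and then shrinking in between. Following frequencies in this way is the idea behind anisotropic function spaces (Baladi and Tsujii, 2007). It has been used for Morse–Smale flows by Dang and Rivière (2020) and for small-noise Anosov flows by Dyatlov and Zworski (2015). For smooth parameter dependence in deterministic systems, see Gouëzel and Liverani (2006). No result of these papers is needed here.

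*Outline of contents.* §1 compares the process with the flow. The main results, Theorems 2.1, 2.3 and 2.5, are stated in §2. The deterministic lemmas are in §3 and the proofs of the theorems in §4.

## 1. Chain recurrence and comparison with the flow

A point $z\in\Delta$ is *chain recurrent* if for all $\delta,T>0$ there are points $z=y_0,y_1,\dots,y_k=z$ of $\Delta$, with $k\ge1$, and times $t_j\ge T$ such that $\|\Phi_{t_j}(y_j)-y_{j+1}\|<\delta$. Let $R$ be the set of such points.

**THEOREM 1.1.** (Benaïm, 1996, 1999.) *Almost surely $L(\{x_n\})$ is a nonempty compact connected invariant subset of $R$.*

We use two hypotheses on the flow.

- **(H)** $R$ is contained in a finite union of hyperbolic periodic orbits $\Gamma_i$, each of which meets $\Delta$.
- **(T)** The stable and unstable manifolds of the $\Gamma_i$ are transverse wherever they meet in $\Delta$.

We call $F$ *Morse–Smale* if both hold. This includes the Morse–Smale fields of Benaïm and Hirsch.

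An *$\epsilon$-perturbation* of (1) is a process of the same form, with the same $\Delta$, gains and bound $K_0$, whose field $F'$ satisfies $\|F'-F\|_{C^1}\le\epsilon\le1$. Its flow is denoted by $\Phi'$. The process (1) itself is included. Urn functions that are $C^1$ close on $\Delta^m$ give perturbations of one another, by Whitney's extension theorem.

Put $\tau_n=\sum_{i\le n}\gamma_i$, $n(t)=\max\{n:\tau_n\le t\}$, and
$$X(t)=x_{n(t)},\qquad \mathcal G_t=\mathcal F_{n(t)},\qquad \sigma(t)=\gamma_{n(t)+1}^{1/2}.$$
The letters $c,C$ denote positive constants that may change from line to line. Since $\gamma_i\ge A_1/i$, we have $n(t+s)+1\le Ce^{s/A_1}(n(t)+1)$. Hence, for some $\kappa>0$,
$$ce^{-\kappa s}\sigma(t)\le\sigma(t+s)\le\sigma(t)\qquad(s,t\ge0).\tag{2}$$
A path $X$ is *$(T,r)$-fine after $t_0$* if $\|X(t+s)-\Phi_sX(t)\|\le r$ for all $t\ge t_0$ and $0\le s\le T$.

**LEMMA 1.2.** *Fix $T>0$. For an $\epsilon$-perturbation, write $\sigma=\sigma(t)$, $s_i=\tau_i-t$,*
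$$Y(s)=\sigma^{-1}\big(X(t+s)-\Phi'_sX(t)\big),\qquad Y^*=\sup_{0\le s\le T}\|Y(s)\|.$$
*Then, uniformly over perturbations:*

(a) $P(Y^*>a\,|\,\mathcal G_t)\le Ce^{-ca^2}$ *for all $a>0$.*

(b) *As $t\to\infty$ and $\epsilon\to0$,*
$$Y(T)-\sigma^{-1}\sum_{0<s_i\le T}\gamma_i\,D\Phi'_{T-s_i}(\Phi'_{s_i}X(t))\,U_i\longrightarrow0$$
*uniformly, in every $L^q$ norm $(q<\infty)$ conditional on $\mathcal G_t$.*

(c) *Given $r>0$, if $\epsilon$ is small enough, the conditional probability given $\mathcal G_t$ that $X$ is not $(T,r)$-fine after $t$ is at most $C\exp(-c/\sigma(t)^2)$.*

*Proof.* Let $M(s)=\sigma^{-1}\sum_{0<s_i\le s}\gamma_iU_i$. Summing (1) gives
$$X(t+s)=X(t)+\int_0^sF'(X(t+s'))\,ds'+\sigma M(s)+O(\sigma^2).$$
Since $\sum_{0<s_i\le T}\gamma_i^2\le C\sigma^2$, the inequalities of Gronwall and Azuma give (a).

Let $\varpi$ be a bounded modulus of continuity for $DF$ on a large ball. Then
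$$Y(s)=\int_0^sDF'(\Phi'_{s'}X(t))Y(s')\,ds'+M(s)+O\big(\sigma+(\varpi(\sigma Y^*)+\epsilon)Y^*\big).$$
The sum in (b) is the value at $T$ of the solution of this linear equation without its error term. So (b) follows from (a) and Gronwall's inequality.

For (c), apply (a) at the times $\tau_n$, $n\ge n(t)$, with $T+1$ in place of $T$. Then sum over $n$ and use $\Phi'_s-\Phi_s=O(\epsilon)$. □

**LEMMA 1.3.** *Assume (H), and let $N_i$ be disjoint compact neighborhoods of the $\Gamma_i$. There are open neighborhoods $N_i'\subset N_i$ of the $\Gamma_i$, and numbers $T,r,J_0$, such that every path in $\Delta$ that is $(T,r)$-fine after $t_0$ has these properties:*

(a) *If $t\ge t_0$ and $X(t)\in N_i'$, then $X$ stays in $N_i$ during $[t,t+1]$, and forever after if $\Gamma_i$ is linearly stable.*

(b) *At most $J_0$ of the points $X(t_0+k)$, $k=0,1,\dots$, lie outside $\bigcup N_i'$.*

*Proof.* Choose $N_i'$ so that the orbits from its closure stay in a compact subset of $\operatorname{Int}N_i$ for time $1$, and for all positive time if $\Gamma_i$ is stable. In the stable case we may also arrange that $\Phi_T(\overline{N_i'})\subset N_i'$ for some common $T\ge1$. Then (a) holds for small $r$.

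Let $z\in\Delta\setminus R$. For small $r$, some neighborhood of $z$ is visited at most once by the sequence $X(t_0+k)$. Otherwise there would be closed chains through $z$ with unit times and arbitrarily small jumps. Running through such a chain $j$ times and keeping every $j$-th point would show that $z\in R$. Finitely many of these neighborhoods cover $\Delta\setminus\bigcup N_i'$, which gives (b). □

## 2. Main results

For a point $p$ of a periodic orbit $\Gamma$, let $E^{cs}(p)$ be the space of vectors $v$ for which $D\Phi_t(p)v$ grows subexponentially as $t\to+\infty$. Thus $\Gamma$ is linearly unstable exactly when $E^{cs}(p)\ne\mathbb R^m$. We say that the noise *excites* $\Gamma$ if there are a point $p\in\Gamma$, a vector $\zeta\perp E^{cs}(p)$, a neighborhood $O$ of $p$, and $b>0$ such that for all $n$
$$E(\langle U_{n+1},\zeta\rangle^2|\mathcal F_n)\ge b\quad\text{on }\{x_n\in O\}.\tag{3}$$

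**THEOREM 2.1.** *Let $\Gamma$ be a linearly unstable periodic orbit, hyperbolic or not, which is excited by the noise. Then there are a neighborhood $N$ of $\Gamma$ and constants $c,C$ such that*
$$P(x_i\in N\text{ for all }n\le i\le n')\le C\gamma_n^{-m}e^{-c(\tau_{n'}-\tau_n)}\qquad(1\le n\le n').$$
*In particular $\mathbf p(\Gamma)=0$. For small $\epsilon$, the same $N,c,C$ serve for all $\epsilon$-perturbations that satisfy (3) with the same $\zeta,O,b$.*

**COROLLARY 2.2.** *Assume (H), and that the noise excites every linearly unstable $\Gamma_i$. Let $W$ be a neighborhood of the union of the linearly stable $\Gamma_i$. Then*
$$P(x_i\notin W\text{ for some }i\ge n)\le\begin{cases}Cn^{-c}&\text{if }\mu=1,\\ C\exp(-cn^{\min(\mu,1-\mu)})&\text{if }\mu<1.\end{cases}$$
*The bound is uniform over perturbations as in Theorem 2.1.*

The noise hypothesis of Benaïm and Hirsch implies (3) for every unit vector $\zeta$, with $O=\mathbb R^m$. So these statements contain their nonconvergence theorem and its consequence for Morse–Smale fields, and add rates.

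*Urn processes.* Call $\Gamma$ *attainable* if each neighborhood $W$ of $\Gamma$ satisfies $P(x_n\in W)>0$ for infinitely many $n$.

**THEOREM 2.3.** *Assume:*

(i) *The urn function $f:\Delta^m\to\Delta^m$ is $C^1$.*

(ii) $x_0\in\operatorname{Int}\Delta^m$.

*Then:*

(a) $\mathbf p(\Gamma)=0$ *for every linearly unstable periodic orbit $\Gamma\subset\Delta^m$.*

(b) *If (H) holds, then $\sum_i\mathbf p(\Gamma_i)=1$, and $\mathbf p(\Gamma_i)>0$ if and only if $\Gamma_i$ is linearly stable and attainable. Every $\Gamma_i$ is attainable when $f(\operatorname{Int}\Delta^m)\subset\operatorname{Int}\Delta^m$.*

*Remark 2.4.* Faces of the simplex may be invariant here, a case excluded even by the relaxed hypothesis in Remark 2.9 of Benaïm and Hirsch. Assumption (ii) cannot be omitted, since an urn started at a vertex fixed by $f$ stays there. That attainable attractors have positive probability is due to Benaïm (1999, Theorem 7.3); the new assertion is (a). Theorem 2.3 claims no rate.

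A linearly stable periodic orbit $\Gamma$ has a continuation $\Gamma'$ for every urn function $f'$ that is $C^1$ close to $f$. We indicate the urn function by a subscript.

**THEOREM 2.5.** *Let $f$ be a $C^1$ urn function satisfying (H), and let $\Gamma$ be one of the linearly stable $\Gamma_i$.*

(a) *If $x_0\in\operatorname{Int}\Delta^m$, then $\mathbf p_{f'}(\Gamma')\to\mathbf p_f(\Gamma)$ as $f'\to f$ in $C^1$.*

(b) *If $f(\Delta^m)\subset\operatorname{Int}\Delta^m$, there are $C,\alpha>0$ such that, for all $f'$ sufficiently $C^1$ close to $f$,*
$$|\mathbf p_{f'}(\Gamma')-\mathbf p_f(\Gamma)|\le C\|f'-f\|_\infty^\alpha .$$

(c) *Let $\Theta\subset\mathbb R^d$ be open and let $(\theta,x)\mapsto f^\theta(x)$ be a $C^\infty$ map $\Theta\times\Delta^m\to\operatorname{Int}\Delta^m$. Assume that every field $f^\theta-\mathrm{Id}$ is Morse–Smale. Then $\theta\mapsto\mathbf p_{f^\theta}(\Gamma^\theta)$ is $C^\infty$ along every continuation $\Gamma^\theta$ of a linearly stable periodic orbit.*

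Parts (a) and (b), which are the easy parts, settle the conjecture of Benaïm and Hirsch for urns. Transversality is used only in (c), and it cannot be removed there.

**PROPOSITION 2.6.** *For every $\alpha>0$ there is a $C^\infty$ family of four-color urn functions $f^\theta$, $\theta\in(-\theta_1,\theta_1)$, with values in $\operatorname{Int}\Delta^3$, such that $f^0$ satisfies (H) and, for a suitable initial composition and linearly stable equilibrium,*
$$\limsup_{\theta\downarrow0}\,\theta^{-\alpha}\,|\mathbf p_{f^\theta}(\Gamma^\theta)-\mathbf p_{f^0}(\Gamma^0)|=\infty .$$

## 3. Geometric dynamics of periodic and connecting orbits

*Floquet coordinates.* Let $\Gamma$ be a linearly unstable cycle of minimal period $\ell$, let $p\in\Gamma$, and put $v=F(p)$. Choose a complex logarithm of $D\Phi_\ell(p)$ that is a polynomial in this matrix, with $\log1=0$, and call its real part $\ell B$. Then $Bv=0$ and $e^{2\ell B}=D\Phi_\ell(p)^2$. The $C^1$ matrix function $Q(\alpha)=D\Phi_\alpha(p)e^{-\alpha B}$ satisfies $Q(\alpha+\ell)=Q(\alpha)J$, where $J=Q(\ell)$ is an involution that commutes with $B$ and fixes $v$.

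Split $\mathbb R^m=E^+\oplus E^-$ according to the eigenvalues of $B$ with positive and nonpositive real part. Then $E^-=E^{cs}(p)$. Write $z=z^++z^-$ and $u=\dim E^+$. Choose a basis of eigenvectors of $J$ that is adapted to the splitting and contains $v$, and let $|\cdot|$ be the maximum norm in this basis. Writing $z=\alpha v+y$, with $y$ in the span of the other basis vectors, define
$$H(z)=\Phi_\alpha(p)+Q(\alpha)y,\qquad V_\delta=\{z:|y|<\delta\}.$$

We have $DH(\alpha v)=Q(\alpha)$. So for a small $\delta_0<\ell/3$, the restriction of $H$ to $V_{\delta_0}$ is a $C^1$ covering of a neighborhood of $\Gamma$. From now on $H$ denotes this restriction. Its deck group is generated by the isometry $z\mapsto Jz+\ell v$, and it induces a bi-Lipschitz map on the quotient of $V_{\delta_0/2}$.

For an equilibrium $p$, take $B=DF(p)$, $Q=\mathrm{Id}$, $\ell=1$, $\alpha=0$, $y=z$ and $H(z)=p+z$.

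Fix $\beta>0$ smaller than the real parts of the eigenvalues of $B|E^+$. Then
$$|e^{-sB}z^+|\le Ce^{-\beta s}|z^+|,\qquad |e^{sB}z^-|\le C(1+s)^{m-1}|z^-|\qquad(s\ge0),\tag{4}$$
and the first bound holds with $C=1$ for large $s$.

We take $T$ large, and then $\delta$ and $\epsilon$ small. Put $N=H(V_\delta)$. The time $T$ map of an $\epsilon$-perturbation lifts to a map $G:V_\delta\to V_{\delta_0/2}$ that commutes with the deck group. As $\delta,\epsilon\to0$, $DG\to e^{TB}$ uniformly. Since $V_\delta$ is convex, we may assume
$$|G(z)-G(z')-e^{TB}(z-z')|\le|z-z'|\qquad(z,z'\in V_\delta).\tag{5}$$

*Slabs.* A set $S\subset N$ is an *$r$-slab* if
$$|z^+-z'^+|\le|z^--z'^-|+r\qquad\text{for all }z,z'\in H^{-1}(S).$$
This is the classical cone condition, with a tolerance $r$. The set $N$ is a $2\delta$-slab. The closure in $N$ of an $r$-slab is an $r$-slab, so slabs may be taken Borel. Define
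$$|a|_*=|e^{-TB}a^+|+e^{-\beta T}|a^-|,$$
and let $S[r]$ be the open set of points $H(z)$, $z\in V_\delta$, such that $G(z)+a\in H^{-1}(S)$ for some $a$ with $|a|_*<r$.

**LEMMA 3.1.** (a) *If $r\le\rho$, every $\rho$-slab is covered by $C(\rho/r)^u$ $r$-slabs, with $C$ independent of $T,\delta,\epsilon$.*

(b) *If $T$ is large and $S$ is a $\rho$-slab, then $S[r]$ is a $(\rho/2+3r)$-slab.*

*Proof.* (a) For a cycle, first cut the slab into three parts according to $\alpha$ modulo $\ell$, using intervals of length $\ell/3$. Points in different lifts of one part automatically satisfy the slab inequality, since $2\ell/3>2\delta$. It therefore suffices to subdivide one lift $\tilde S$.

Define $w:E^-\to E^+$ by $w_i(s)=\inf_{z\in\tilde S}(z_i^++|s-z^-|)$. This map is $1$-Lipschitz, and $z^+-w(z^-)\in[0,\rho]^u$ on $\tilde S$. Cutting this cube into cubes of side at most $r$ cuts $\tilde S$ into the required pieces.

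(b) The condition defining $S[r]$ is invariant under the deck group. Let $z,z'\in H^{-1}(S[r])$, with corresponding vectors $a,a'$. Put $d=z-z'$ and $h=G(z)+a-G(z')-a'$. By (4) and (5),
$$|d^+|\le e^{-\beta T}(|h^+|+|d|)+|e^{-TB}(a-a')^+|,$$
$$|h^+|\le\rho+|h^-|\le\rho+CT^m|d|+|(a-a')^-|.$$
For large $T$ this gives $|d^+|\le\rho/4+|d|/4+2r$. Hence either $|d^+|\le|d^-|$ or $|d^+|\le\rho/2+3r$. □

*Covectors along pseudo-orbits.* Let $f:\mathbb R^m\to\Delta^m$ be smooth and $F=f-\mathrm{Id}$. Let $\Delta_r$ be the closed $r$-neighborhood of $\Delta^m$. The distance to $\Delta^m$ decreases along orbits at least like $e^{-t}$, so every bounded complete orbit lies in $\Delta^m$. The next lemma is a finite-time version, for flows, of the characterization of transversality by bounded covectors (Mañé, 1977).

**LEMMA 3.2.** *Assume (H) and (T) on $\Delta^m$. Given $T,\varepsilon>0$, there are $\delta\in(0,1)$ and $C$ with the following property. Suppose $a\ge0$, $y_0,\dots,y_K\in\Delta_2$ and $\xi_0,\dots,\xi_K\in\mathbb R^m$ satisfy, for $0\le k<K$,*
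$$\|y_{k+1}-\Phi_T(y_k)\|\le\delta,\qquad\|\xi_k-D\Phi_T(y_k)^*\xi_{k+1}\|\le\delta\|\xi_{k+1}\|+a.$$
*Then* $\max_k\|\xi_k\|\le Ce^{\varepsilon K}(a+\|\xi_0\|+\|\xi_K\|)$.

*Proof.* We may assume $\varepsilon$ small. Suppose the conclusion fails with $\delta=1/j$ and $C=j$, for every $j\ge2$. In the $j$-th counterexample, let $k_*$ maximize $e^{-\varepsilon k}\|\xi_k\|$, and rescale so that $\|\xi_{k_*}\|=1$. Then
$$\|\xi_k\|\le e^{\varepsilon(k-k_*)},\qquad a+\|\xi_0\|+\|\xi_K\|<1/j.$$
For large $j$, consecutive numbers $a+\|\xi_k\|$ have ratios bounded above and below. Hence $k_*\to\infty$ and $K-k_*\to\infty$.

Shift $k_*$ to $0$ and pass to a subsequential limit. We obtain a point $y$ whose complete orbit lies in $\Delta^m$, and vectors $\xi_k$, $k\in\mathbb Z$, such that
$$\|\xi_0\|=1,\qquad\|\xi_k\|\le e^{\varepsilon k},\qquad\langle\xi_0,w\rangle=\langle\xi_k,D\Phi_{kT}(y)w\rangle\quad(w\in\mathbb R^m).$$
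The alpha and omega limit sets of $y$ are connected invariant subsets of $R$. So $y\in W^u(\Gamma_i)\cap W^s(\Gamma_{i'})$ for some $i,i'$.

Vectors of $T_yW^u(\Gamma_i)$ stay bounded in backward time. Letting $k\to-\infty$ shows that $\xi_0$ annihilates them, and in particular annihilates $F(y)$. Since $\varepsilon$ is small, $T_yW^s(\Gamma_{i'})$ is spanned by $F(y)$ and vectors $w$ with $\|D\Phi_{kT}(y)w\|=O(e^{-2\varepsilon k})$ as $k\to+\infty$. Thus $\xi_0$ annihilates this space too. By (T), $\xi_0=0$, a contradiction. □

## 4. Proofs of the main theorems

### Proof of Theorem 2.1

Use the coordinates of §3, based at the point $p$ of (3), and consider an $\epsilon$-perturbation satisfying (3). For $A\in\mathcal G_t$, put
$$M_t(A)=\sup\{P(A,\ X(t)\in S):S\text{ is a }\sigma(t)\text{-slab}\}.$$

**LEMMA 4.1.** *One can choose $T,\delta,\epsilon,t_*$ so that, for $t\ge t_*$ and $A\in\mathcal G_t$,*
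$$M_{t+T}(A\cap\{X(t)\in N\})\le\tfrac12M_t(A).$$

*Proof.* In this proof $c,C$ do not depend on $T$, and $o(1)$ refers to $t\to\infty$ and $\delta,\epsilon\to0$ with $T$ fixed. Write $\sigma=\sigma(t)$. In the first two steps we condition on $\mathcal G_t$ and suppose that $X(t)=H(z)$, with $z=\alpha v+y\in V_\delta$.

*Step 1: linearization.* Define $Z$ by letting $G(z)+\sigma Z$ be a lift of $X(t+T)$ nearest to $G(z)$. If $X(t+T)\notin H(V_{\delta_0/2})$, put $Z=0$; this event has probability $o(1)$. In the notation of Lemma 1.2, $|Z|\le CY^*$. Since
$$D\Phi_{T-s}(\Phi_{\alpha+s}p)=Q(\alpha+T)e^{(T-s)B}Q(\alpha+s)^{-1},$$
that lemma gives $Z=\hat Z+o(1)$ in every $L^q$, where
$$\hat Z=\sigma^{-1}\sum_{0<s_i\le T}\gamma_ie^{(T-s_i)B}Q(\alpha+s_i)^{-1}U_i.$$
We have $\hat Z^+=e^{TB}\Xi(T)$ for the martingale
$$\Xi(s)=\sigma^{-1}\sum_{0<s_i\le s}\gamma_ie^{-s_iB}\big(Q(\alpha+s_i)^{-1}U_i\big)^+.$$
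Take $q=m+1$. Using (4), $\gamma_i\le\sigma^2$ and Burkholder's inequality, we get
$$E|\hat Z^-|\le CT^m,\qquad E|\Xi(T)-\Xi(s)|^2\le Ce^{-2\beta s},\qquad E|Z|_*^q\le C+o(1).\tag{6}$$

*Step 2: for each $a>0$ and all large $T$, every $\sigma$-slab $S$ satisfies $P(X(t+T)\in S)\le a+o(1)$.* As in Pemantle (1990), we use noise at one scale that the later noise is unlikely to cancel.

Let $s\ge0$ and $s+2\ell+1\le s'\le T$. Choose $\bar s\in[s,s+2\ell]$ with $\alpha+\bar s\in2\ell\mathbb Z$. Put $\lambda(w)=\langle\zeta,e^{\bar sB}w\rangle$ and $\rho=\sigma(t+s)/\sigma$. Since $\zeta\perp E^-$,
$$\lambda(\Xi(s')-\Xi(s))=\sigma^{-1}\sum_{s<s_i\le s'}\gamma_i\langle\zeta,e^{(\bar s-s_i)B}Q(\alpha+s_i)^{-1}U_i\rangle .$$
The inner products are bounded by $Ce^{-\beta(s_i-s)}$. So the fourth moment of this sum, given $\mathcal G_{t+s}$, is at most $C\rho^4$.

For a small fixed $h>0$, the inner products with $\bar s<s_i\le\bar s+h$ have conditional variance at least $b/2$ whenever $x_{i-1}\in O$. Let $D_s$ be the event that $X(t+s)$ is within a suitable small fixed distance of $\Phi_{\alpha+s}(p)$. It has probability $1-o(1)$. On $D_s$, Lemma 1.2 shows that all these $x_{i-1}$ lie in $O$ with conditional probability at least $1/2$. By (2), the conditional second moment of the sum is therefore at least $c\rho^2$ on $D_s$.

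Adding a $\mathcal G_{t+s}$-measurable number to this centered sum keeps its fourth moment bounded by a constant times the square of its second moment. The Paley–Zygmund inequality and (2) now give $c_0,\kappa_0>0$, independent of $T$, such that for every $w_0\in E^+$
$$P\big(|\Xi(s')-w_0|\ge c_0e^{-\kappa_0s}\,\big|\,\mathcal G_{t+s}\big)\ge c_0\quad\text{on }D_s.\tag{7}$$

Choose $k$ with $(1-c_0)^k\le a/4$. Then choose $r_0<\dots<r_k$ such that
$$r_{j+1}\ge r_j+2\ell+1,\qquad2e^{-\beta r_{j+1}/2}<c_0e^{-\kappa_0r_j},\qquad\sum_jCe^{-\beta r_j}\le a/4.$$
Let $T\ge r_k$, and suppose $|\Xi(T)-w_0|\le e^{-\beta T/2}$. Then either $|\Xi(T)-\Xi(r_j)|>e^{-\beta r_j/2}$ for some $j$, or $|\Xi(r_j)-w_0|\le2e^{-\beta r_j/2}$ for all $j$. By (6) and (7),
$$P(|\Xi(T)-w_0|\le e^{-\beta T/2})\le a/2+o(1).\tag{8}$$

Outside an event of probability $C/T+o(1)$, we have $|Z-\hat Z|\le1$ and $|Z^-|\le T^{m+1}$. If also $X(t+T)\in S$, the slab inequality confines $Z^+$ to a fixed set of diameter at most $2T^{m+1}+1$. For large $T$ this confines $\Xi(T)$ to a fixed ball of radius $e^{-\beta T/2}$. So (8) completes the step.

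*Step 3: summation.* Let $S$ be a $\sigma(t+T)$-slab, and hence a $\sigma$-slab. For $r\ge1$, Lemma 3.1 gives
$$P(A,\ X(t)\in S[r\sigma])\le Cr^uM_t(A).$$
If $X(t)\in N\setminus S[r\sigma]$, then $X(t+T)\in S$ forces $|Z|_*\ge r$. Apply Step 2 on $S[r\sigma]$, and the last bound of (6) on each set $S[2^{j+1}r\sigma]\setminus S[2^jr\sigma]$, $j\ge0$. This yields
$$P(A,\ X(t)\in N,\ X(t+T)\in S)\le C\big((a+o(1))r^u+r^{u-q}\big)M_t(A).$$
Since $q>u$, it remains to choose $r$, then $a$, then $T$, and finally $\delta,\epsilon,t_*$. □

Now let $t\ge t_*$ and $t_k=t+kT$. We estimate the probability that $X(t_k)\in N$ for all $0\le k\le K$. Put $j=\lfloor\eta K\rfloor$, where $\eta>0$ is so small that (2) gives $\sigma(t_j)\ge c2^{-(K-j)}\sigma(t)$.

By Lemma 1.2(a), outside an event of probability $CKe^{-cK^2}$ we have $\|X(t_{k+1})-\Phi'_TX(t_k)\|\le K\sigma(t_j)$ for all $j\le k<K$. Apply Lemma 3.1(b) $K-j$ times, starting from the slab $N$. It shows that $X(t_j)$ then lies in a nonrandom $\rho$-slab, with
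$$\rho\le C2^{-(K-j)}+CK\sigma(t_j)\le CK\sigma(t_j)/\sigma(t).$$
By Lemma 3.1(a) and $j$ applications of Lemma 4.1, the probability in question is at most
$$C(K/\sigma(t))^u2^{-j}+CKe^{-cK^2}.$$
Taking $t=\tau_n$ proves the estimate of the theorem for large $n$. The remaining values of $n$ only affect $C$. Letting $n'\to\infty$ gives $\mathbf p(\Gamma)=0$. □

### Proof of Corollary 2.2

Apply Lemma 1.3, with $N_i\subset W$ for the stable orbits and $N_i$ inside the neighborhood of Theorem 2.1 for the others. Let $D$ be a large constant and $t_0=D^{-J_0-1}\tau_n$. Suppose the path is fine after $t_0$.

One of the intervals $[D^jt_0,D^{j+1}t_0)$, $0\le j\le J_0$, contains none of the exceptional times of Lemma 1.3(b). The path then stays in a single $N_i$ during $[D^jt_0+1,D^{j+1}t_0-1]$, and visits $N_i'$ there. If $\Gamma_i$ is stable, the path is in $W$ from time $\tau_n$ on. For unstable $\Gamma_i$, Theorem 2.1 and (2) bound the probability of this sojourn by
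$$C\exp\big(2m\kappa D^jt_0-c(D-1)D^jt_0\big)\le Ce^{-t_0},$$
provided $D$ is large.

By Lemma 1.2(c), the total probability is at most $Ce^{-t_0}+Ce^{-c/\sigma(t_0)^2}$. If $\mu=1$, then $t_0\ge c\log n$ and $\sigma(t_0)^{-2}\ge cn^c$. If $\mu<1$, then $t_0\ge cn^{1-\mu}$ and $\sigma(t_0)^{-2}\ge cn^\mu$. □

### Proof of Theorem 2.3

(a) Let $p(t)=\Phi_t(p)$ parametrize $\Gamma$, with $\ell$ as in §3. Since $\dot p_i\ge-p_i$, each coordinate is either positive on $\Gamma$ or identically zero. Let $I$ be the set of colors of the second kind, and let $E_0$ be the space of tangent vectors whose coordinates in $I$ vanish. For $w\in E_0$, both points $p(t)\pm hw$ lie in $\Delta^m$ when $h$ is small. As $f_i\ge0$,
$$f_i(p(t))=0\ \Longrightarrow\ Df_i(p(t))w=0\qquad(w\in E_0).\tag{9}$$

For $i\in I$ we have $f_i(p(t))=0$, so the variational equation preserves $E_0$. Fix a color $j\notin I$. On the quotient by $E_0$, which we identify with $\mathbb R^I$, the variational equation reads
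$$\dot w=(A(t)-\mathrm{Id})w,\qquad A_{ik}(t)=Df_i(p(t))(e_k-e_j)\ge0.$$
Let $\Pi$ be the fundamental matrix of $\dot w=A(t)w$ at time $\ell$.

*Case 1: $I$ is empty, or $\Pi$ has spectral radius at most $e^\ell$.* Then $E^+\subset E_0$. We show that the noise excites $\Gamma$, so that Theorem 2.1 applies.

Take a nonzero tangent vector $\zeta\perp E^{cs}(p)$ and put $\zeta(t)=(D\Phi_t(p)^*)^{-1}\zeta$. Then $\zeta(t)\perp E^{cs}(p(t))$, and $\zeta(t)\to0$ as $t\to\infty$. Given $x_n=x$, the variance of $\langle U_{n+1},\zeta(t)\rangle$ is the variance of $i\mapsto\zeta_i(t)$ under the law $f(x)$. It is continuous in $x$.

Suppose $\Gamma$ is not excited. Then for every $t$ the coordinates of $\zeta(t)$ are constant on the support of $f(p(t))$. For $w\in E_0$, the vector $Df(p(t))w$ has sum zero and, by (9), vanishes off that support. Therefore
$$\frac d{dt}\langle\zeta(t),w\rangle=-\langle\zeta(t),Df(p(t))w-w\rangle=\langle\zeta(t),w\rangle .$$
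Since $\zeta(t)\to0$, this forces $\zeta\perp E_0$. But $E_0+E^{cs}(p)$ is the whole space, so $\zeta=0$, a contradiction.

*Case 2: $\Pi$ has spectral radius greater than $e^\ell$.* As in the particular models cited in §0, we show that the rare colors would grow too fast.

If $x\in\Delta^m$ is within distance $d$ of $p(s)$, then
$$f_i(x)\ge\sum_{k\in I}\max\{A_{ik}(s)-\varepsilon(d),0\}\,x_k\qquad(i\in I),\tag{10}$$
where $\varepsilon(d)\to0$ as $d\to0$. To see this, transfer to color $j$ the mass of all colors $k\in I$ with $A_{ik}(s)>\varepsilon(d)$. The new point $x'$ lies in $\Delta^m$ and is within $Cd$ of $p(s)$. Now apply the mean value theorem on the segment from $x'$ to $x$, and use $f_i(x')\ge0$.

Work on the event $L(\{x_n\})=\Gamma$. By Lemma 1.2(c), almost surely there are times $t_k$ with
$$t_{k+1}-t_k\to\ell,\qquad\sup_{0\le s\le2\ell}\|X(t_k+s)-p(s)\|\to0.$$
For an equilibrium, take $t_k=k$. For a cycle, let $t_{k+1}$ minimize $\|X(t)-p\|$ over $[t_k+\ell/2,t_k+3\ell/2]$.

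Let $b_i(n)=(n_0+n)x_{n,i}$ be the number of balls of color $i$, and put
$$\bar b_i(n)=b_i(0)+\sum_{n'<n}f_i(x_{n'}).$$
Let $I'\subset I$ index the rows of $A(\cdot)$ that are not identically zero. Assumption (ii) gives $x_{n,k}\ge c\gamma_{n+1}$ for every color $k$. So for $i\in I'$, (10) gives $f_i(x_n)\ge c\gamma_{n+1}$ during a time interval of fixed length in each late period. Hence $\bar b_i(n)\to\infty$. By Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, §12.15), this implies $b_i(n)/\bar b_i(n)\to1$ almost surely.

Let $A'$ be the $I'\times I'$ block of $A$. By (10), the vector $\bar b=(\bar b_i)_{i\in I'}$ satisfies, coordinatewise,
$$\bar b(n+1)\ge(\mathrm{Id}+\gamma_{n+1}A_n)\bar b(n).$$
Here the $A_n$ are nonnegative matrices, and $A_n-A'(\tau_n-t_k)\to0$ uniformly for $n(t_k)\le n<n(t_{k+1})$. The product of the factors over one such range is nonnegative and tends to the fundamental matrix $\Pi'$ of $A'$ at time $\ell$. For any $\eta>0$ it is therefore eventually at least $(1-\eta)\Pi'$, entry by entry.

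The matrix $\Pi$ is block triangular, with diagonal blocks $\Pi'$ and $\mathrm{Id}$. So $\Pi'$ has spectral radius $\varrho>e^\ell$. As $\bar b$ has positive coordinates, $\|\bar b(n(t_k))\|\ge c((1-\eta)\varrho)^k$. On the other hand,
$$\bar b_i(n(t_k))\le n_0+n(t_k)=e^{k\ell+o(k)}.$$
For small $\eta$ these bounds are incompatible. Hence $\mathbf p(\Gamma)=0$.

(b) The probabilities sum to one by Theorem 1.1. If $\mathbf p(\Gamma_i)>0$, then $\Gamma_i$ is attainable, and it is stable by (a). Conversely, let $\Gamma_i$ be stable and attainable. Choose a large $n$ with $P(x_n\in N_i')>0$. By Lemmas 1.2(c) and 1.3(a), with positive probability the process then stays in $N_i$, and so $\mathbf p(\Gamma_i)>0$.

If $f$ preserves the interior, every finite sequence of colors has positive probability. The possible values of $x_n$ then become dense in $\Delta^m$, so every orbit is attainable. □

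### Proof of Theorem 2.5

In Lemma 1.3, take the neighborhoods $N_i$ of the stable orbits so small that, for every nearby field, the continuation of $\Gamma_i$ is the only nonempty compact invariant subset of $N_i$. Let $W$ be the union of the corresponding sets $N_i'$. Choose a smooth $\phi:\mathbb R^m\to[0,1]$ that equals $1$ on the set $N_i'$ around $\Gamma$ and $0$ on the other sets $N_i'$. Lemmas 1.2(c) and 1.3(a) give, for $f'$ near $f$,
$$|\mathbf p_{f'}(\Gamma')-E_{f'}\phi(x_n)|\le P_{f'}(x_n\notin W)+Ce^{-cn}.\tag{11}$$

The laws of the first $n$ colors under $f$ and $f'$ differ in total variation by at most $Cn\|f'-f\|_\infty$. Hence
$$|\mathbf p_{f'}(\Gamma')-\mathbf p_f(\Gamma)|\le2P_f(x_n\notin W)+Ce^{-cn}+Cn\|f'-f\|_\infty .$$
Part (a) now follows from Theorem 2.3. If $f$ has interior values, then (3) holds for every unit vector $\zeta$, uniformly for nearby urn functions. Corollary 2.2, with $n$ of order $\|f'-f\|_\infty^{-1/2}$, gives (b).

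We turn to (c). Fix $\theta_0\in\Theta$ and an integer $r\ge1$. We show that $\mathbf p(\theta)=\mathbf p_{f^\theta}(\Gamma^\theta)$ is $C^r$ near $\theta_0$.

Let $\nu_k=(2^k-1)n_0$, so that the number of balls doubles between times $\nu_k$ and $\nu_{k+1}$. By (11) and Corollary 2.2, there is $c_1\in(0,1/2)$ such that, on a fixed neighborhood of $\theta_0$,
$$|\mathbf p(\theta)-E_\theta\phi(x_{\nu_K})|\le C2^{-c_1K}.\tag{12}$$

Extend the family near $\theta_0$ smoothly to $x\in\mathbb R^m$, with values in a compact subset of $\operatorname{Int}\Delta^m$ and constant for large $x$. The Markov chain is then defined for every starting point in $\mathbb R^m$. It moves from $x$ to
$$x^j=x+\gamma(e_j-x)$$
with probability $f_j^\theta(x)$, where $\gamma$ is the current gain. If $x_{\nu_k}\in\Delta_2$, then $x_{\nu_{k+1}}\in\Delta_1$.

Replace $\theta$ by $\theta_0+\rho(\sin\theta_1,\dots,\sin\theta_d)$, where a small $\rho>0$ will be chosen below. The parameter now ranges over the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and it suffices to prove that $\mathbf p\in C^r(\mathbb T^d)$. From now on, $\Phi$ is the flow for the original parameter $\theta_0$, and $T=\log2$. We write $\|\cdot\|_l$ for the maximum of the supremum norms of all partial derivatives of order at most $l$.

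Define
$$\mathcal P_kh(\theta,x)=E_\theta\big(h(\theta,x_{\nu_{k+1}})\,\big|\,x_{\nu_k}=x\big).$$
For $\nu_k\le n\le\nu_{k+1}$, let $\Psi^{(n)}(\theta,\cdot)$ be the composition of the mean steps $x\mapsto\bar x=x+\gamma(f^\theta(x)-x)$ from time $n$ to time $\nu_{k+1}$. Put $\Psi_k=\Psi^{(\nu_k)}$. These maps are Euler schemes over a time at most $T$. By Gronwall's inequality, their derivatives of each positive order in $(\theta,x)$ are uniformly bounded, and so is $(D_x\Psi^{(n)})^{-1}$. As $k\to\infty$, $\Psi_k$ converges in $C^1$ on compact sets to the time $T$ map of $f^\theta-\mathrm{Id}$.

**LEMMA 4.2.** *Fix $\chi\in C_c^\infty(\mathbb R^m)$. Suppose that $w=1+2^{-k/2}\|\xi\|$ is at most $2^{k/4}$, and write*
$$\mathcal P_k(\chi e^{i\langle\xi,\cdot\rangle})=a\,e^{i\langle\xi,\Psi_k\rangle}.$$
*Then on $\mathbb T^d\times\mathbb R^m$, for all positive integers $l$ and $M$:*

(a) $\|a\|_l\le C_lw^{2l}$;

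(b) $\|a\|_0\le C_M(2^{-Mk}+e^{-cw^2})$.

*Proof.* Define $a_n$ like $a$, but starting at time $n$ and using $\Psi^{(n)}$. Then $a_{\nu_{k+1}}=\chi$ and, suppressing $\theta$,
$$a_n(x)=\sum_jg_j(x)a_{n+1}(x^j),\qquad g_j=f_je^{i\psi_j},\qquad\psi_j=\langle\xi,\Psi^{(n+1)}(x^j)-\Psi^{(n+1)}(\bar x)\rangle.\tag{13}$$
Here $\gamma=\gamma_{n+1}$ is comparable to $2^{-k}$, and $\gamma\|\xi\|\le2^{-k/4}$. Taylor's formula gives, in every norm $\|\cdot\|_l$,
$$\psi_j=\gamma\langle\xi,D_x\Psi^{(n+1)}(\bar x)(e_j-f)\rangle+O(\gamma^2\|\xi\|).\tag{14}$$
Since $\sum_jf_j(e_j-f)=0$, it follows that, in the same norms,
$$g_j=f_j+O(\gamma\|\xi\|),\qquad\sum_jg_j=1+O(\gamma w^2).\tag{15}$$

(a) As $\sum|g_j|=1$, we have $\|a_n\|_0\le\|a_{n+1}\|_0$. Differentiate (13) at most $l$ times. The maps $x\mapsto x^j$ are homotheties of ratio $1-\gamma$ and do not depend on $\theta$. So the term in which no derivative falls on $g_j$ is bounded by $\|a_{n+1}\|_l$.

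Every other term involves a derivative of $a_{n+1}$ of order at most $l-1$, evaluated at $x^j$. Evaluate it at $\bar x$ instead, at a cost $O(\gamma\|a_{n+1}\|_l)$, and then use the second relation in (15). This gives
$$\|a_n\|_l\le(1+C_l\gamma)\|a_{n+1}\|_l+C_l\gamma w^2\|a_{n+1}\|_{l-1}.$$
The gains in a block have sum between $1/2$ and $T$. Induction on $l$ yields $\|a_n\|_l\le C_lw^{2l}$ throughout the block.

(b) We may assume that $w\ge2$, and that $k$ is large depending on $M$. The $f_j$ are bounded below and the vectors $e_j-e_{j'}$ span the tangent space. So (14) gives
$$\Big|\sum_jg_j\Big|^2=1-\sum_{j,j'}f_jf_{j'}\big(1-\cos(\psi_j-\psi_{j'})\big)\le1-c\gamma w^2.$$
Expanding $a_{n+1}$ about $\bar x$ in (13), and using the first relation in (15), we get
$$\|a_n\|_0\le(1-c\gamma w^2)\|a_{n+1}\|_0+C\gamma^2\big(\|\xi\|\,\|a_{n+1}\|_1+\|a_{n+1}\|_2\big).\tag{16}$$

Suppose $\|a_{n+1}\|_0\ge2^{-Mk}$. Apply the interpolation inequality $\|h\|_s\le C\|h\|_0^{1-s/l}\|h\|_l^{s/l}$ with $l=16M$. Together with (a), it gives
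$$\|a_{n+1}\|_s\le C2^{k/8}w^{2s}\|a_{n+1}\|_0\qquad(s=1,2).$$
The last term of (16) is then at most $C2^{-k/8}\gamma w^2\|a_{n+1}\|_0$. So, going backward in time, $\|a_n\|_0$ is multiplied by at most $1-c\gamma w^2/2$ at each step until it falls below $2^{-Mk}$. It never increases, and (b) follows. □

*Choice of constants.* Fix $0<\eta<c_1/(40r)$. Let $\delta$ be given by Lemma 3.2 with $\varepsilon=\eta\log2$. Choose finitely many smooth functions $\chi_y:\mathbb R^m\to[0,1]$, each supported in a small ball about $y$ inside $\Delta_2$, with $\sum_y\chi_y^2=1$ on $\Delta_1$. Take the radii, which are less than $\delta/2$, and the number $\rho$ so small that for all large $k$, all $\theta$, and all $x\in\operatorname{supp}\chi_y$,
$$\|D_x\Psi_k(\theta,x)-D\Phi_T(y)\|\le\delta/2,\tag{17}$$
$$P_\theta\big(\|x_{\nu_{k+1}}-\Phi_T(y)\|>\delta/2\,\big|\,x_{\nu_k}=x\big)\le Ce^{-c2^k}.\tag{18}$$
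The second estimate comes from Lemma 1.2, applied on $\Delta_2$ after cutting off the field far away. Put $C_1=1+2\sup\|D_\theta\Psi_k\|$.

For a large integer $K$, set
$$\Lambda=2^{\eta K},\qquad k_0=\lceil20\eta K\rceil .$$
We consider only levels $k_0\le k\le K$, so that $2^k\ge\Lambda^{20}$. A quantity is *negligible* if it is $O(2^{-MK})$ for every $M$, uniformly in the other indices.

*Packets.* For $\omega\in\mathbb Z^d$ and $\xi\in\mathbb Z^m$, the *packet* with label $(y,\omega,\xi)$ is the function
$$\chi_y(x)\,e^{i\langle\omega,\theta\rangle+i\langle\xi,x\rangle}.$$
We say that $(y,\omega,\xi)$ *precedes* $(y',\omega',\xi')$ at level $k$ if:

- (P1) $\|\xi'\|\le2^{k/2}\Lambda$;
- (P2) $\|y'-\Phi_T(y)\|\le\delta$;
- (P3) $\|\xi-D\Phi_T(y)^*\xi'\|\le\delta\|\xi'\|+\Lambda^3$;
- (P4) $\|\omega-\omega'\|\le C_1\|\xi'\|+\Lambda^3$.

Let $\Omega_K$ consist of the labels with $\omega=0$ and $\|\xi\|\le\Lambda$. For $k<K$, let $\Omega_k$ consist of the labels that precede, at level $k$, some member of $\Omega_{k+1}$. Labels in $\Omega_k$ satisfy $\|\xi\|\le C2^{k/2}\Lambda$ and $\|\omega\|\le CK2^{K/2}\Lambda$. In particular $\#\Omega_k\le2^{CK}$.

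The set $\Delta_2$ lies inside a cube of side $2\pi$, so functions supported in $\mathbb T^d\times\Delta_2$ have Fourier series in $(\theta,x)$. Let $\Pi_{k,y}$ be the projection onto the frequencies $(\omega,\xi)$ with $(y,\omega,\xi)\in\Omega_k$. Its norm on bounded functions is at most $2^{CK}$.

*Step 1: if $h$ is a packet with label $(y',\omega',\xi')\in\Omega_{k+1}$, then $(\mathrm{Id}-\Pi_{k,y})(\chi_y\mathcal P_kh)$ is negligible in supremum norm.*

Lemma 4.2 applies to $\xi'$, because $w\le C\Lambda\le2^{k/4}$. If (P1) fails, then $\chi_y\mathcal P_kh$ is itself negligible, by Lemma 4.2(b). The same is true if (P2) fails, by (18).

Suppose that both hold. Up to a constant factor, the Fourier coefficient at $(\omega,\xi)$ is
$$\int\chi_y\,a\,e^{i\varphi}\,d\theta\,dx,\qquad\varphi=\langle\omega'-\omega,\theta\rangle+\langle\xi',\Psi_k(\theta,x)\rangle-\langle\xi,x\rangle,$$
and $\|\chi_ya\|_l\le C_l\Lambda^{2l}$ by Lemma 4.2(a).

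Assume that (P3) or (P4) fails, and let $\lambda>\Lambda^3$ be the largest left side among the failing inequalities. By (17) or the choice of $C_1$, there is a fixed direction in which the derivative of $\varphi$ has modulus at least $\lambda/2$ on the support of the integrand. The higher derivatives of $\varphi$ are $O(\|\xi'\|)=O(\lambda)$. Integrating by parts $l$ times in that direction bounds the coefficient by
$$C_l(\Lambda^2/\lambda)^l\le C_l\lambda^{-l/3}.$$
Also $\|\xi-D\Phi_T(y)^*\xi'\|+\|\omega-\omega'\|\le C\lambda$. Hence the sum of the moduli of all these coefficients is negligible. Every other frequency is kept by $\Pi_{k,y}$, and Step 1 is proved.

*Step 2: approximation.* Define
$$v_K=\sum_y\chi_y\Pi_{K,y}(\chi_y\phi),\qquad v_k=\sum_y\chi_y\Pi_{k,y}(\chi_y\mathcal P_kv_{k+1}).$$
We claim that, for large $K$,
$$|v_k-\mathcal P_k\cdots\mathcal P_{K-1}\phi|\le(K-k+1)2^{-K}\quad\text{on }\mathbb T^d\times\Delta_1.\tag{19}$$
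For $k=K$ this holds because the Fourier coefficients of $\chi_y\phi$ decrease rapidly.

Assume (19) at all levels above $k$. At those levels the approximations are bounded by $2$ on $\mathbb T^d\times\Delta_1$. The operators $\mathcal P_j$ are averages, and their values on $\Delta_2$ use only values on $\Delta_1$. So $v_{k+1}$ is a combination of at most $2^{CK}$ packets with coefficients of modulus at most $2$. By Step 1,
$$\mathcal P_kv_{k+1}-v_k=\sum_y\chi_y(\mathrm{Id}-\Pi_{k,y})(\chi_y\mathcal P_kv_{k+1})$$
is negligible on $\mathbb T^d\times\Delta_1$, and so is at most $2^{-K}$ there. Averaging does not increase the earlier error. This proves (19).

*Step 3: $v_{k_0}$ has low degree in $\theta$.* A label in $\Omega_{k_0}$ begins a chain of labels $(y_k,\omega_k,\xi_k)\in\Omega_k$, $k_0\le k\le K$, each preceding the next. At the two ends,
$$\|\xi_{k_0}\|\le C2^{k_0/2}\Lambda\le C\Lambda^{11},\qquad\|\xi_K\|\le\Lambda.$$
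By (P2), (P3) and Lemma 3.2, $\|\xi_k\|\le C\Lambda^{12}$ for every $k$. Summing (P4) gives $\|\omega_{k_0}\|\le CK\Lambda^{12}\le\Lambda^{13}$.

Thus, for each $x\in\Delta^m$, the function $v_{k_0}(\cdot,x)$ is a trigonometric polynomial of degree at most $\Lambda^{13}$, bounded by $2$. By Bernstein's inequality, its derivatives of order $l$ are at most $2\Lambda^{13l}$.

*Step 4: conclusion.* Put $h_K(\theta)=E_\theta\,v_{k_0}(\theta,x_{\nu_{k_0}})$. This is a finite sum over the sequences of the first $\nu_{k_0}\le C\Lambda^{20}$ colors. The compositions along a given sequence do not depend on $\theta$. The probability of the sequence is a product of $\nu_{k_0}$ smooth factors that are bounded below. Its derivatives of order $l$ are therefore at most $C_l\nu_{k_0}^l$ times the probability itself. Together with Step 3, (12) and (19), this gives
$$\|h_K\|_{2r}\le C\Lambda^{40r},\qquad\|h_K-\mathbf p\|_0\le C2^{-c_1K}.$$
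By interpolation,
$$\|h_{K+1}-h_K\|_r\le C2^{-(c_1/2-20\eta r)K}.$$
This is summable by the choice of $\eta$. Hence $h_K\to\mathbf p$ in $C^r$. □

### Proof of Proposition 2.6

Fix $0<\lambda<\alpha/3$. Choose a smooth increasing $g:[0,1]\to(0,1)$ with $g(1-s)=1-g(s)$ and exactly three fixed points. We require $g'<1$ at the outer two, and $g'=1+\lambda$ on an interval $|s-\frac12|\le2r$. Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes for $|s-\frac12|\le r$ and equals $1$ near the outer fixed points.

The colors are pairs of binary digits, and the urn starts with one ball of each color. Let $s$ and $y$ be the proportions of balls whose first, respectively second, digit is $1$. The two digits of a new ball are drawn independently, and equal $1$ with probabilities
$$g(s)\qquad\text{and}\qquad\tfrac12+\theta+\chi(s)\big(g(y)-\tfrac12\big).$$

The mean equation is triangular in the coordinates $s,y,x_{11}$, and the last coordinate contracts at rate $1$. At $\theta=0$ its chain recurrent set therefore consists of seven hyperbolic equilibria. Four of them are stable, two with $y>\frac12$ and two with $y<\frac12$. By Corollary 2.2, for small $\theta$ the urn converges almost surely to one of their continuations. Let $\mathbf q(\theta)$ be the total probability of the two with $y>\frac12$. It suffices to prove
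$$\mathbf q(\theta)-\mathbf q(0)\ge c\theta^{3\lambda}\qquad\text{for small }\theta>0.\tag{20}$$

In this proof, index time by the total number of balls, and put $z_n=s_n-\frac12$. Fix a large $n_1$. Let $A_n$ be the event that $|z_i|\le r$ for $n_1\le i\le n$, and let $q_n(z)=P(A_n,\ z_n=z)$ for $z\in\frac1n\mathbb Z-\frac12$. For $|z|\le r$,
$$q_{n+1}(z)=\sum_\pm w_\pm q_n(z_\pm),\qquad z_\pm=\frac{(n+1)z\mp\frac12}{n},\qquad w_\pm=\tfrac12\pm(1+\lambda)z_\pm .$$
A direct computation, using $(1+1/n)^2(1-2/n)\le1$, gives
$$w_++w_-=1-\frac{1+\lambda}{n},\qquad\sum_\pm w_\pm z_\pm^2\le(w_++w_-)\Big(z^2+\frac1{4n^2}\Big).$$
At time $n_1$, every lattice point of $[-r,r]$ has positive probability. By induction, for all lattice points $z$,
$$q_n(z)\ge c\prod_{i=n_1}^{n-1}\Big(1-\frac{1+\lambda}{i}\Big)\cdot\Big(r^2-\sum_{i=n_1}^{n-1}\frac1{4i^2}-z^2\Big).$$
Summing over $|z|\le r/2$ gives $P(A_n)\ge cn^{-\lambda}$.

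Now condition on the whole sequence $\{s_i\}$, whose law does not depend on $\theta$. At $\theta=0$, the conditional probability that $\lim y_i>\frac12$ is $\frac12$, by symmetry. For $\theta>0$ it is at least $\frac12$, by monotone coupling.

Take $n=\lceil\theta^{-3}\rceil$. On $A_n$, the second digits drawn after time $n_1$ dominate independent Bernoulli variables of mean $\frac12+\theta$, until the first time $i\ge n$ at which $y_i<\frac12$. By Hoeffding's inequality, such a time exists with conditional probability at most $\sum_{i\ge n}e^{-ci\theta^2}$, which tends to $0$ with $\theta$. Therefore
$$\mathbf q(\theta)-\mathbf q(0)\ge\big(\tfrac12-o(1)\big)P(A_n),$$
and (20) follows. □
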